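# Learning Unfaithful $K$-separable Markov Random Fields: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is strongly $K$-separable if any two of its nodes can be disconnected, apart from an edge between them, by deleting at most $K$ other nodes. Such graphs can have arbitrarily large degrees. Soh and Tatikonda proposed separability as a substitute for bounded degree in Gaussian model selection and left other Markov random fields open. We determine the sample complexity of learning discrete Markov random fields on these graphs, for every fixed $K\ge3$ and with no faithfulness assumption. Suppose there are $p$ nodes and the edge strengths lie in $[\alpha,\beta]$. If

$$\beta\le\beta_K=\frac14\log\frac{K^K(K-2)^{K-2}}{(K-1)^{2(K-1)}},$$

the sample complexity is $\Theta(\alpha^{-2}\log p)$. If $\beta>\beta_K$, it is $\exp(\Theta(p^{\gamma_K}))$, where $\gamma_K=\log(K-1)/\log(2K-2)$. The threshold and the exponent are the same for every finite alphabet, with or without higher-order interactions. For pairwise fields, including Ising models, we also extend the Gaussian faithfulness test and prove a quantitative version that does not depend on the degrees. It yields an algorithm that attains the optimal rate for all $\beta\le\beta_K$ in time $O(\alpha^{-2}np^3)$ on $n$ samples.

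**Keywords:** Markov random fields, Ising model selection, separable graphs, faithfulness, sample complexity, phase transition

## 1. Introduction

A Markov random field describes the conditional independence relations among $p$ random variables by a graph (Lauritzen (1996); Wainwright and Jordan (2008)). The structure learning problem is to recover this graph from independent samples. For discrete fields of bounded degree, $O(\log p)$ samples suffice at every fixed interaction strength (Bresler et al. (2013); Bresler (2015)). The constant grows exponentially with the degree, so these guarantees say little about a network that contains even one large hub.

Soh and Tatikonda (2019) suggested measuring sparsity by the number $K$ of nodes needed to separate a pair. This number controls the size of the sets on which one must condition, and it allows hubs of any size. Conditioning on small sets raises the problem of unfaithfulness: contributions from different paths can cancel, so that variables are independent although their nodes are not separated. Soh and Tatikonda showed how to recognize such cancellations in Gaussian models and gave learning algorithms with running time $p^{K+O(1)}$. Their guarantee for graph recovery depends on the smallest nonzero conditional covariance. They asked whether unfaithful relations can also be identified in Ising models and other Markov random fields, and proposed extending their results to these models.

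In a discrete model there is a second obstacle. Two nodes that are separated by three others can still be joined by about $\sqrt p$ edge-disjoint paths. These paths may force the two variables to agree in every sample, and then an edge between them cannot be seen. We find exactly when this can happen, and we show that it is the only obstacle.

Our contributions are as follows.

- We prove a sharp correlation inequality. If the graph is strongly $K$-separable and every edge has strength at most $\beta_K$, then changing one variable moves the conditional law of any other by at most $1/(2K-3)$ in total variation, whatever else is conditioned on. For any larger edge strength, no bound below one holds.

- We determine the sample complexity on both sides of $\beta_K$. It is logarithmic in $p$ up to and including $\beta_K$, and it is $\exp(\Theta(p^{\gamma_K}))$ beyond. For $K=3$ it jumps from $\Theta(\log p)$ to $\exp(\Theta(\sqrt p))$ at $\beta_3=\frac14\log\frac{27}{16}$.

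- We show that the faithfulness test of Soh and Tatikonda is valid for every positive pairwise field on a finite alphabet. We then give a learning algorithm for pairwise fields that has the optimal sample rate up to the threshold. The exponent of its running time does not depend on $K$.

Section 2 sets up the model, and Section 3 states the correlation inequality. Section 4 contains the main theorem on sample complexity. Section 5 treats faithfulness and efficient learning for pairwise fields. Section 6 explains why strong separability is the right condition. All proofs are in the appendices.

### 1.1. Related Work

Efficient algorithms for discrete fields include those of Ravikumar et al. (2010), Bresler (2015), Vuffray et al. (2016), Hamilton et al. (2017), Klivans and Meka (2017) and Wu et al. (2019). They require a bound on the degree or on the width, which is the total interaction strength at a node. Gaitonde and Mossel (2024) go beyond bounded width in several settings, notably for random couplings. Small separators were used for Ising models by Anandkumar et al. (2012) and Wu et al. (2013). Our Algorithm 1 is the min-max test of the latter paper with a different test statistic.

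Lower bounds based on nearly identical variables are due to Santhanam and Wainwright (2012) and Shanmugam et al. (2014). They produce such variables with large cliques or many node-disjoint paths, both of which strong separability excludes. We use hierarchical lattices (Berker and Ostlund (1979)). For $K=3$, our lattice and its critical point appear in Hinczewski and Berker (2006). The new point is that these lattices are extremal among all strongly $K$-separable graphs and all Markov random fields on them.

The proof of extremality combines the contraction theorem of Birkhoff (1957) with a recursion in the spirit of Simon (1980) and Weitz (2006). Jackson and Sokal (2010) studied the related idea of replacing degree by local edge connectivity. That parameter is unbounded on our graphs.

## 2. Preliminaries

### 2.1. Positive Matrices

For a real function $g$ on a finite set, let $\operatorname{osc}g=\max g-\min g$. For a matrix $M$ with positive entries, define

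$$\mathsf J(M)=\frac14\max_{a,a',i,i'}\log\frac{M(a,i)\,M(a',i')}{M(a,i')\,M(a',i)}.$$

This quantity is unchanged when rows or columns are rescaled. For $s,t\ge0$, let

$$s\star t=\operatorname{artanh}(\tanh s\,\tanh t)=\frac12\log\frac{\cosh(s+t)}{\cosh(s-t)}.\tag{1}$$

The operation $\star$ is nondecreasing in both arguments. Birkhoff's theorem states that $\tanh\mathsf J(M)$ is the exact Lipschitz constant of $M$ in Hilbert's projective metric (Birkhoff (1957); Eveson and Nussbaum (1995)). Hence

$$\mathsf J(MN)\le\mathsf J(M)\star\mathsf J(N).\tag{2}$$

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Recall that $|\mathbb E_\mu g-\mathbb E_\nu g|\le\mathrm{TV}(\mu,\nu)\operatorname{osc}g$.

### 2.2. Graph Theory

Let $\mathcal G=(\mathcal W,\mathcal E)$ be a simple graph on $\mathcal W=\{1,\dots,p\}$. For a node set $C$, let $\partial C$ be the set of nodes outside $C$ that have a neighbor in $C$. A *detour* is a path with at least two edges. A *$(u,v)$-cut* is a set $S\subseteq\mathcal W\setminus\{u,v\}$ that meets every detour from $u$ to $v$. Any larger subset of $\mathcal W\setminus\{u,v\}$ is again a cut.

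**Definition 1 (Soh and Tatikonda (2019))** *A graph is strongly $K$-separable if every pair of distinct nodes has a cut of size at most $K$.*

Throughout the paper, $K\ge3$.

**Example 1 (Bounded Degree Graphs with Hubs)** *Every graph of maximum degree at most $K$ is strongly $K$-separable. Gluing two strongly $K$-separable graphs at a single node preserves the property. The class therefore has unbounded degree and unbounded treewidth.*

**Example 2 (Hierarchical Graphs)** *Let $\mathcal H_0$ be a single edge, whose ends are called terminals. To form $\mathcal H_{k+1}$, take an edge with terminals $u,v$ and add $K-1$ middle nodes. For each middle node $w$, attach one copy of $\mathcal H_k$ with terminals $u,w$ and another with terminals $w,v$. By induction, $\mathcal H_k$ has at most $(2K-2)^k+1$ nodes. We check in Appendix A.5 that it is strongly $K$-separable.*

### 2.3. Markov Random Fields

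Let $X=(X_1,\dots,X_p)$ have a strictly positive law $P$ on $\{1,\dots,q\}^p$, where $q\ge2$. For distinct $u,v\notin S$, define the *conditional coupling*

$$J(u,v\mid S)=\max_{x_S}\ \mathsf J\big(P(X_u=\cdot\,,\,X_v=\cdot\,,\,X_S=x_S)\big).$$

It vanishes exactly when $X_u\perp X_v\mid X_S$. It also controls total variation: for all $a,a'$ and $x_S$,

$$\mathrm{TV}\big(P(X_v\in\cdot\mid X_u=a,x_S),\,P(X_v\in\cdot\mid X_u=a',x_S)\big)\le\tanh J(u,v\mid S).\tag{3}$$

The *edge strength* is $J_{uv}=J(u,v\mid\mathcal W\setminus\{u,v\})$. The graph $\mathcal G$ of $P$ contains the edge $(u,v)$ when $J_{uv}>0$. By the Hammersley–Clifford theorem, $P$ factorizes over the cliques of $\mathcal G$. We call $P$ *pairwise* if

$$P(x)\propto\exp\Big(\sum_v\phi_v(x_v)+\sum_{(u,v)\in\mathcal E}\phi_{uv}(x_u,x_v)\Big).$$

In that case $J_{uv}=\mathsf J(e^{\phi_{uv}})$. An Ising model has states $\pm1$ and $\phi_{uv}=\theta_{uv}x_ux_v$, so $J_{uv}=|\theta_{uv}|$. It has *zero field* if every $\phi_v$ vanishes.

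**Definition 2** *Fix $q\ge2$ and $0<\eta\le1/(2q-2)$. For $0<\alpha\le\beta$, the class $\mathcal M_p(K,\alpha,\beta)$ consists of all strictly positive laws $P$ such that*

- *the graph of $P$ is strongly $K$-separable;*
- *$\alpha\le J_{uv}\le\beta$ for every edge $(u,v)$;*
- *$P(X_v=a)\ge\eta$ for every node $v$ and state $a$.*

The last condition excludes nearly constant variables, whose edges cannot be observed. Zero-field Ising models satisfy it with $\eta=1/2$.

**Example 3 (An Unfaithful Ising Model)** *On a triangle, take zero field, $\theta_{12}=\theta_{23}=t$ and $\theta_{13}=-(t\star t)$. Then $X_1\perp X_3$, although $(1,3)$ is an edge. Unfaithful models thus occur at arbitrarily small edge strengths.*

**Proposition 3** *If $S$ is a $(u,v)$-cut, then $J(u,v\mid S)=J_{uv}$.*

We call an event $\{X_S=x_S\}$ a *cell of order $|S|$*. By Proposition 3, each edge strength is determined by cells of order at most $K+2$. The statistical question is whether those cells are ever observed.

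**Proposition 4** *Suppose that all single-node probabilities are at least $\eta$ and all conditional couplings are at most $\Lambda$. Then every cell of order at most $m$ has probability at least $\eta^me^{-2\Lambda m^2}$.*

### 2.4. Sample Couplings

Given $n$ independent samples, let $\widehat P$ and $\widehat{\mathbb E}$ denote the empirical law and expectation. Define $\widehat J(u,v\mid S)$ by replacing $P$ with $\widehat P$, and set it to $+\infty$ if a required cell is empty.

The *sample complexity* $n^*_p(K,\alpha,\beta)$ is the least $n$ for which some estimator returns $\mathcal E$ with probability at least $2/3$ under every $P\in\mathcal M_p(K,\alpha,\beta)$.

## 3. The Critical Coupling

Define

$$\beta_K=\frac14\log\frac{K^K(K-2)^{K-2}}{(K-1)^{2(K-1)}},\qquad\gamma_K=\frac{\log(K-1)}{\log(2K-2)}.\tag{4}$$

For example, $\beta_3\approx0.1308$ and $\beta_4\approx0.0849$. As $K\to\infty$, we have $\beta_K\sim1/(4K)$.

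The usual way to bound dependence is to sum influences over the neighbors of a node, which fails at a hub. We sum over the nodes of a cut instead. The following inequality accounts for one such node, and it holds for every strictly positive law.

**Lemma 5** *For distinct nodes $u,v,s$ outside a set $D$,*

$$J(u,v\mid D)\le J(u,v\mid D\cup\{s\})+J(u,s\mid D\cup\{v\})\star J(s,v\mid D\cup\{u\}).$$

Applying the lemma to each node of a cut suggests the recursion $t\mapsto\beta+K(t\star t)$. This recursion is wasteful. After one step, a detour between the new pair often runs entirely through conditioned nodes, and it uses up one node of their cut. The pairs for which this saving fails can be compensated by nonadjacent pairs, which have no direct term $\beta$. The correct recursion turns out to be

$$t\mapsto\beta+(K-1)(t\star t),$$

and it has a fixed point exactly when $\beta\le\beta_K$.

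**Theorem 6** *Let $P$ be strictly positive, with a strongly $K$-separable graph and all edge strengths at most $\beta_K$. Then, for all distinct $u,v$ and all $S\subseteq\mathcal W\setminus\{u,v\}$,*

$$\tanh J(u,v\mid S)\le\frac1{2K-3}.$$

In particular, all conditional couplings are at most $\frac12\log2$. By Proposition 4, when $\beta\le\beta_K$ every $P\in\mathcal M_p(K,\alpha,\beta)$ gives each cell of order at most $m$ a probability of at least

$$\pi_m=\eta^m2^{-m^2}.\tag{5}$$

Above the threshold, the largest possible conditional coupling is of order $p^{\gamma_K}$.

**Theorem 7** *(a) Let $\beta>\beta_K$. In the zero-field Ising model on $\mathcal H_k$ with all $\theta_{uv}=\beta$, the terminals $u,v$ satisfy $J(u,v\mid\emptyset)\ge c(K-1)^k$, where $c=c(K,\beta)>0$.*

*(b) Let $P$ be strictly positive, with a strongly $K$-separable graph and all edge strengths at most $\beta$. Then all conditional couplings are at most $C_K\beta p^{\gamma_K}$, where $C_K$ depends only on $K$.*

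## 4. Strongly $K$-separable Markov Random Fields

The following exhaustive procedure attains the optimal order of sample complexity on both sides of the threshold.

---

**Algorithm 1:** Learning a strongly $K$-separable Markov random field

**Input:** Samples, $K$ and $\alpha$.

1. For each pair $(u,v)$, compute
$$\widehat J_{uv}=\min_{|S|\le K}\ \max_{|T|\le K}\ \widehat J(u,v\mid S\cup T),$$
where $S$ and $T$ range over subsets of $\mathcal W\setminus\{u,v\}$.
2. Output $\widehat{\mathcal E}=\{(u,v):\widehat J_{uv}>\alpha/2\}$.

---

**Theorem 8** *Let $K\ge3$ and $0<\alpha\le\beta$.*

*(a) If $\beta\le\beta_K$, then for all $p\ge4$,*

$$c\,\frac{\log p}{\alpha^2}\le n^*_p(K,\alpha,\beta)\le C\,\frac{\log p}{\alpha^2},$$

*where $c>0$ is absolute and $C$ depends only on $K,q,\eta$.*

*(b) If $\beta>\beta_K$, then for all sufficiently large $p$,*

$$\exp(c\,p^{\gamma_K})\le n^*_p(K,\alpha,\beta)\le\exp(C\,p^{\gamma_K}),$$

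*where $c,C>0$ do not depend on $p$.*

*Algorithm 1 attains both upper bounds. Both lower bounds already hold for zero-field Ising models with equal positive couplings.*

We make three remarks.

- Part (a) includes the critical point, and its constant stays bounded as $\beta$ approaches $\beta_K$.
- The lower bounds apply to every estimator, regardless of running time.
- Only the edge strengths are bounded away from zero. Other conditional couplings may be zero or arbitrarily small.

### 4.1. Comparisons to Existing Work

- *Degree and width.* The bounds of Klivans and Meka (2017) and Wu et al. (2019) are exponential in the width. Models covered by Theorem 8(a) can have width proportional to $p$.

- *Separation assumptions.* Anandkumar et al. (2012) assume correlation decay and exclude unfaithful parameters. Wu et al. (2013) allow unfaithfulness and require a detection margin, which they verify for bounded degree graphs and sparse random graphs. Theorems 6 and 7 determine when separability alone makes the edges detectable.

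- *Temperature.* Bento and Montanari (2009) showed that several algorithms fail on bounded degree graphs when the interactions are strong. That failure can be avoided by other algorithms (Bresler (2015)). On separable graphs, no estimator avoids the transition.

## 5. Pairwise Strongly $K$-separable Markov Random Fields

For fixed $K$ and $q$, Algorithm 1 takes time $O(np^{2K+2})$. For pairwise fields, a faithfulness test lets us avoid the search over conditioning sets.

### 5.1. Testing Conditional Independence Relations

A relation $X_u\perp X_v\mid X_S$ is *faithful* if $S$ separates $u$ from $v$ in $\mathcal G$. Let $\bar{\mathcal G}$ be the graph on $\mathcal W\setminus S$ that joins two nodes when their variables are dependent given $X_S$. The test of Soh and Tatikonda declares the relation faithful when $u$ and $v$ lie in different components of $\bar{\mathcal G}$.

**Theorem 9** *For every strictly positive pairwise field and every $S$, the graphs $\bar{\mathcal G}$ and $\mathcal G-S$ have the same connected components. The test is therefore correct.*

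This theorem needs no assumption on the graph or on the edge strengths. The restriction to pairwise fields is necessary, as the law proportional to $e^{x_1x_2x_3}$ on $\{\pm1\}^3$ shows.

To use such a test with samples, we need a lower bound on the dependence that reveals a connection. Bresler (2015) and Hamilton et al. (2017) proved bounds of this kind that decay exponentially with the degree. Up to the threshold, separability gives a bound that is free of the degree.

**Theorem 10** *Let $P\in\mathcal M_p(K,\alpha,\beta)$ be pairwise, with $\beta\le\beta_K$. Let $u\notin T$, and let $V$ be a component of $\mathcal G-(T\cup\{u\})$ that contains a neighbor of $u$. Then some neighbor $y\in V$ of $u$ satisfies*

$$J(u,y\mid T)\ge\frac{2\pi_{|T|+K+2}^2}{(2K+1)q^2}\,\alpha.$$

### 5.2. Learning by Peeling

Algorithm 2 finishes one node at a time. It keeps a set $U$ of unfinished nodes and knows every edge that has an end outside $U$.

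We show that some $u\in U$ always has few neighbors in $U$, and that a small set $T$ blocks its known routes to the rest of $U$. After conditioning on $X_T$, a sparse logistic regression finds the remaining neighbors of $u$, even if $u$ is a hub. The algorithm does not know which node has this property. It tries each one and checks the result using Theorem 10.

Set

$$d=2K+1,\quad\pi=\pi_{Kd^2},\quad\tau=\frac{2\pi^2}{dq^2},\quad R=d+\log\frac1\pi,\quad\lambda=\frac{\pi e^{-R}\alpha}{1000\,d^2}.\tag{6}$$

Given $U$, $u$, $T$ and a state $a\ne1$, consider the additive functions

$$F_\theta(x)=\theta_0+\sum_{y\in U\setminus\{u\}}\theta_y(x_y),\qquad\theta_y(1)=0,$$

with norm $\|\theta\|=|\theta_0|+\sum_y\operatorname{osc}\theta_y$. Let $\mathcal A=\{X_T=\mathbf 1,\ X_u\in\{1,a\}\}$ and $Y=\mathbb 1\{X_u=a\}$. The regression is

$$\min_{\|\theta\|\le R}\ L(\theta)+\lambda\sum_y\operatorname{osc}\theta_y,\qquad L(\theta)=\widehat{\mathbb E}\Big[\mathbb 1_{\mathcal A}\big(\log(1+e^{F_\theta})-YF_\theta\big)\Big].\tag{7}$$

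---

**Algorithm 2:** Learning a pairwise strongly $K$-separable Markov random field

**Input:** Samples, $K$, $\alpha$ and $\eta$.

Start with $U=\mathcal W$ and $\widehat{\mathcal E}=\emptyset$. While $U\ne\emptyset$, try the nodes $u\in U$ in turn until one is accepted. Report failure if none is accepted. A trial has four steps.

1. Find a smallest $T\subseteq\mathcal W\setminus U$ that separates $u$ from $U\setminus\{u\}$ in $(\mathcal W,\widehat{\mathcal E})$. Reject $u$ if $|T|>dK$.
2. For each $a\ne1$, solve (7) to within $\lambda^2$ of its optimal value. Let $\widehat N$ consist of the nodes $y$ with $\operatorname{osc}\widehat\theta_y>\alpha$ for some $a$. Reject $u$ if $|\widehat N|>d$.
3. Let $T'=T\cup\widehat N$. Reject $u$ if $\widehat J(u,y\mid T')>\tau\alpha/2$ for some $y\in U\setminus(\widehat N\cup\{u\})$.
4. Accept $u$ and remove it from $U$. Add $(u,y)$ to $\widehat{\mathcal E}$ for each $y\in\widehat N$ with $\widehat J(u,y\mid T'\setminus\{y\})>\alpha/2$.

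Output $\widehat{\mathcal E}$.

---

**Theorem 11** *There is a constant $C=C(K,q,\eta)$ with the following property. Let $P\in\mathcal M_p(K,\alpha,\beta)$ be pairwise, with $\beta\le\beta_K$, and let $\delta\in(0,1)$. If*

$$n\ge C\alpha^{-2}\log(p/\delta),$$

*then Algorithm 2 outputs $\mathcal E$ with probability at least $1-\delta$. It can be implemented with at most $C\alpha^{-2}np^3$ arithmetic operations.*

No incoherence or eigenvalue condition is assumed. The condition that the regression needs follows from Theorem 6 and separability (Lemma 16).

## 6. Discussion

Two examples show that strong separability cannot be relaxed in the obvious ways.

*A clique with a pendant node:* Weak $K$-separability asks for small cuts only between nonadjacent nodes. A clique on $m=p-1$ nodes with one pendant node is weakly $1$-separable. Give it the zero-field Ising law with all couplings equal to $\beta>0$. The spins of the clique fail to agree with probability at most $\sum_{k=1}^{\lfloor m/2\rfloor}(me^{-\beta m})^k$. When they agree, a sample carries no information about where the pendant node is attached. Weakly separable Ising models therefore need exponentially many samples for every $\beta>0$.

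*Two hubs with common neighbors:* Suppose $u$ and $v$ are both adjacent to the other $p-2$ nodes. With couplings $\beta$, these paths contribute $(p-2)(\beta\star\beta)$ to the coupling of $u$ and $v$, which hides an edge between them. This gives the following dichotomy.

**Corollary 12** *Let $\mathfrak C$ be a class of graphs closed under topological minors. Exactly one of the following holds.*

- *All graphs in $\mathfrak C$ are strongly $K$-separable for some $K\ge3$. Models in $\mathcal M_p(K,\alpha,\beta)$ with graph in $\mathfrak C$ can then be learned from $O(\alpha^{-2}\log p)$ samples whenever $\beta\le\beta_K$.*
- *For every $\beta>0$, learning zero-field Ising models on $\mathfrak C$ with all couplings equal to $\beta$ requires $e^{\Omega(p)}$ samples.*

## 7. Conclusion

For discrete Markov random fields, separability can replace bounded degree exactly up to the edge strength $\beta_K$. In that range, unfaithfulness does not change the sample rate, and pairwise fields can be learned in polynomial time with an exponent independent of $K$. Beyond it, every estimator needs a stretched exponential number of samples.

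Our results are sharp in the threshold, in the exponent $\gamma_K$, and in the dependence on $p$ and $\alpha$ up to the threshold. We have not determined the best dependence of the constants on $K$. The constant in Theorem 11 is exponential in a power of $K$, and it would be useful to know whether a polynomial suffices for Ising models.

## Appendix A. Proofs for the Exact Distribution

### A.1 Proofs of (3) and Propositions 3 and 4

**Proof of (3)** Let $\mu,\nu$ be the two conditional laws, and assume they differ. Let $l<1<h$ be the extreme values of $\mu/\nu$, and put $r=\sqrt{h/l}\le e^{2J(u,v\mid S)}$. By convexity,

$$\mathrm{TV}(\mu,\nu)=\mathbb E_\nu(\mu/\nu-1)_+\le\frac{(h-1)(1-l)}{h-l}=\frac{r^2+1-r^2l-1/l}{r^2-1}\le\frac{r-1}{r+1}.$$

The last expression is at most $\tanh J(u,v\mid S)$. ■

**Proof of Proposition 3** Delete $S$ and the edge $(u,v)$, if it is present. Let $A$ be the component of $u$ and let $B=\mathcal W\setminus(A\cup S)$, so that $v\in B$. The only possible edge between $A$ and $B$ is $(u,v)$. Hence a clique that meets both sets lies in $S\cup\{u,v\}$, and

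$$P(x)=\psi_A(x_A,x_S)\,\psi_B(x_B,x_S)\,\psi(x_u,x_v,x_S).$$

Fixing or summing the variables outside $S\cup\{u,v\}$ only rescales the rows and columns of $\psi(\cdot,\cdot,x_S)$. Both couplings therefore equal $\max_{x_S}\mathsf J(\psi(\cdot,\cdot,x_S))$. ■

**Proof of Proposition 4** Changing one coordinate of $x_S$ changes each conditional log odds of $X_v$ by at most $4\Lambda$. Thus, for any $x_S$ and $x'_S$,

$$P(X_v=a\mid x_S)\ge e^{-4\Lambda|S|}P(X_v=a\mid x'_S).$$

Averaging over $x'_S$ gives $P(X_v=a\mid x_S)\ge\eta e^{-4\Lambda|S|}$. The chain rule completes the proof. ■

### A.2 Proof of Lemma 5

**Proof** Fix $x_D$, two states of $X_u$ and two states of $X_v$. Label these states by $\sigma=\pm1$ and $\sigma'=\pm1$, and let $z$ denote the state of $X_s$. Write

$$\log P(\sigma,\sigma',z,x_D)=h_0(z)+h_1(z)\sigma+h_2(z)\sigma'+h_3(z)\sigma\sigma'.$$

By the definition of the couplings,

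$$\max|h_3|\le J(u,v\mid D\cup\{s\}),\qquad\tfrac12\operatorname{osc}(h_1\pm h_3)\le J(u,s\mid D\cup\{v\}).$$

Averaging over the two signs gives $\frac12\operatorname{osc}h_1\le J(u,s\mid D\cup\{v\})$. In the same way, $\frac12\operatorname{osc}h_2\le J(s,v\mid D\cup\{u\})$.

Let $M(\sigma,z)=e^{h_0(z)+h_1(z)\sigma}$ and $N(z,\sigma')=e^{h_2(z)\sigma'}$. Then $\mathsf J(M)=\frac12\operatorname{osc}h_1$ and $\mathsf J(N)=\frac12\operatorname{osc}h_2$. Each of the four numbers $\log P(\sigma,\sigma',x_D)$ is within $\max|h_3|$ of $\log(MN)(\sigma,\sigma')$. One quarter of the log cross ratio of $P(\sigma,\sigma',x_D)$ is therefore at most $\max|h_3|+\mathsf J(MN)$. Apply (2), and maximize over $x_D$ and the chosen states. ■

### A.3 Proof of Theorem 6

**Proof** *Step 1: constants.* Put $b=K-1\ge2$ and

$$J_*=\frac14\log\frac{b+1}{b-1},\qquad f=J_*\star J_*=\frac14\log\frac{b^2}{b^2-1},\qquad f'=(J_*+f)\star(J_*+f).$$

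Direct substitution gives

$$J_*=\beta_K+bf,\qquad\tanh(J_*+f)=\frac1{2b-1}=\frac1{2K-3}.\tag{8}$$

With $t=1/b$, we have $4\beta_K=b\,[(1+t)\log(1+t)+(1-t)\log(1-t)]\ge bt^2=1/b$. Hence

$$f\le f'=\frac12\log\Big(1+\frac1{2b(b-1)}\Big)\le\frac1{4b(b-1)}\le\beta_K.\tag{9}$$

By (1), $s\star t\le f$ whenever $s+t\le2J_*$. Since $bf+f\le J_*$ by (8) and (9), it follows that

$$(bf)\star(J_*+f)\le f.\tag{10}$$

Finally, the convexity of $\operatorname{artanh}$ on $[0,1)$ and the inequality $2K-3\ge K$ give

$$J_*\star(J_*+f)\le\frac{J_*}{2K-3}\le\frac{J_*}K.\tag{11}$$

*Step 2: the induction hypothesis.* Say that $D$ *shields* $(u,v)$ if some detour from $u$ to $v$ has all its interior nodes in $D$. We prove the following upper bounds on $J(u,v\mid D)$ together, by downward induction on $|D|$.

| | $D$ shields $(u,v)$ | arbitrary $D$ |
|---|---|---|
| $u,v$ adjacent | $J_*$ | $J_*+f$ |
| $u,v$ nonadjacent | $bf$ | $J_*$ |

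By (8), the last column implies the theorem.

Take a $(u,v)$-cut of size at most $K$, and list its nodes outside $D$ as $s_1,\dots,s_k$, in any order. If $D$ shields $(u,v)$, the cut must meet $D$, so $k\le b$. Put $D_i=D\cup\{s_1,\dots,s_{i-1}\}$. Lemma 5 and Proposition 3 give

$$J(u,v\mid D)\le J_{uv}+\sum_{i=1}^kt_i,\qquad t_i=J(u,s_i\mid D_i\cup\{v\})\star J(s_i,v\mid D_i\cup\{u\}).\tag{12}$$

When $|D|=p-2$, the sum is empty and the bounds hold. Otherwise, every conditioning set in the sum is larger than $D$, so the table applies to both factors of each $t_i$.

*Step 3: linked terms.* Call the index $i$ *linked* if $u$ and $v$ are adjacent or $D_i$ shields $(u,v)$. In both cases there is a path from $u$ to $v$ whose interior lies in $D_i$. If $s_i$ is adjacent to $v$, appending the edge $(v,s_i)$ to this path shows that $D_i\cup\{v\}$ shields $(u,s_i)$. The same holds with $u$ and $v$ exchanged. There are three cases for a linked index.

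- If $s_i$ is adjacent to both $u$ and $v$, both pairs are shielded, and $t_i\le J_*\star J_*=f$.
- If $s_i$ is adjacent to exactly one of them, the nonadjacent pair is shielded. Then $t_i\le(bf)\star(J_*+f)\le f$ by (10).
- If $s_i$ is adjacent to neither, then $t_i\le J_*\star J_*=f$.

Thus $t_i\le f$ for every linked index.

*Step 4: closing the induction.* If $u,v$ are adjacent or $D$ shields them, all indices are linked. Then (12) gives $\beta_K+bf=J_*$ for a shielded adjacent pair, $\beta_K+Kf=J_*+f$ for any adjacent pair, and $bf$ for a shielded nonadjacent pair.

It remains to treat an arbitrary nonadjacent pair. Suppose some $s_i$ is a common neighbor of $u$ and $v$, and list it first. Then $t_1\le f'$, and the detour $u,s_1,v$ makes every later index linked. The sum in (12) is at most $f'+bf\le J_*$, by (8) and (9).

If no $s_i$ is a common neighbor, each $t_i$ involves a nonadjacent pair. Hence $t_i\le J_*\star(J_*+f)$, and the sum is at most $J_*$ by (11). ■

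### A.4 Two Properties of Separable Graphs

In this section, $\mathcal G$ is strongly $K$-separable, $b=K-1$ and $d=2K+1$. The first lemma is a variant of the comparison between block number and admissibility in Weißauer (2017, Theorem 3). We give a direct proof.

**Lemma 13** *Every nonempty $U\subseteq\mathcal W$ contains a node $u$ with the following two properties.*

- *The node $u$ has at most $d$ neighbors in $U$.*
- *Some $T\subseteq\mathcal W\setminus U$ with $|T|\le dK$ meets every detour from $u$ to $U\setminus\{u\}$ whose interior avoids $U$.*

*In particular, $|\mathcal E|\le dp$.*

**Proof** Choose a smallest set $C$ with $C\cap U\ne\emptyset$ and $|\partial C|\le d$. Such a set exists because $\mathcal W$ qualifies.

Suppose $C\cap U$ contains distinct nodes $x,y$, and let $S$ be an $(x,y)$-cut of size at most $K$. In the graph induced on $C\setminus S$, with the edge $(x,y)$ deleted, let $C_x$ and $C_y$ be the components of $x$ and $y$. They are distinct. No node of $\partial C\setminus S$ is adjacent to both, since that would give a detour avoiding $S$. So one of them, say $C_x$, is adjacent to at most $K$ nodes of $\partial C\setminus S$. All other nodes of $\partial C_x$ lie in $S\cup\{y\}$. Thus $|\partial C_x|\le d$, contrary to the choice of $C$.

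Hence $C\cap U$ is a single node $u$, and its neighbors in $U$ lie in $\partial C$. For each $y\in\partial C\cap U$, take a $(u,y)$-cut $S_y$ of size at most $K$, and put

$$T=\Big(\partial C\cup\bigcup_{y\in\partial C\cap U}S_y\Big)\setminus U.$$

Then $|T|\le K|\partial C|\le dK$. A detour as in the statement ends outside $C$, so it meets $\partial C$. Either it does so at an interior node, which lies in $T$, or it ends at some $y\in\partial C\cap U$ and its interior meets $S_y\setminus U$.

Removing such nodes one at a time, starting from $U=\mathcal W$, gives $|\mathcal E|\le dp$. ■

**Lemma 14** *Any two nodes of $\mathcal G$ are joined by at most $C_Kp^{\gamma_K}$ edge-disjoint paths.*

**Proof** We use the following fact repeatedly. If $S$ is an inclusion-minimal set separating two nodes in a graph, then every node of $S$ has a neighbor in the component of each of them.

Let $r=1/\gamma_K>1$, so that $b^r=2b$. For $m\ge0$, define

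$$\Phi(m)=\frac{((b-1)m+1)^r-1}{2b-1}.$$

This function is increasing and convex, with $\Phi(0)=0$ and $\Phi(1)=1$. It satisfies

$$2b\,\Phi(m/b)=\Phi(m+1)-1\ge\Phi(m).\tag{13}$$

Call a family of edge-disjoint paths from $u$ to $v$ *guarded* if some connected node set $O$ is disjoint from all the paths and contains a neighbor of $u$ and a neighbor of $v$.

*Step 1: a guarded family of $m$ paths has at least $\Phi(m)$ edges.* We use induction on the number of edges. Let $m'\in\{m-1,m\}$ be the number of detours in the family. The claim is clear if $m'=0$. Otherwise, let $H$ be the union of these detours.

Every $(u,v)$-cut meets $O$. So $u$ and $v$ have a minimal separator $S$ in $H$ with $|S|\le b$. Let $A$ and $B$ be their components in $H-S$. From each detour, keep the initial segment up to its first node in $S$ and the final segment from its last node in $S$.

The initial segments that end at a given $s\in S$ lie in $A\cup\{s\}$, and they are guarded by $O\cup B$. Likewise, the final segments that start at $s$ are guarded by $O\cup A$. All these segments are edge-disjoint, and each of these families has fewer edges than the original one. By induction, convexity and $\Phi(0)=0$, the original family has at least

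$$(m-m')+2b\,\Phi(m'/b)$$

edges. By (13), this is at least $\Phi(m)$ for both possible values of $m'$.

*Step 2: finding a guarded family.* Suppose there are $m>K$ edge-disjoint detours from $u$ to $v$, and let $H$ be their union. Among the minimal separators $S$ of $u$ and $v$ in $H$ with $|S|\le K$, choose one for which the component $A$ of $u$ in $H-S$ is smallest. Let $B$ be the component of $v$.

Some $s\in S$ is the first node of $S$ on at least $m/K$ of the detours. Let $H_0$ be the subgraph of $H$ induced on $A\cup\{s\}$, with the edge $(u,s)$ deleted. It contains at least $m/K-1$ edge-disjoint paths from $u$ to $s$.

Take a minimal separator $Z\subseteq A$ of $u$ and $s$ in $H_0$ with $|Z|\le K$. Let $A'$ and $B'$ be their components in $H_0-Z$. Classifying the paths by their last node in $Z$, we obtain some $z\in Z$ and at least $(m/K-1)/K$ edge-disjoint paths from $z$ to $s$ inside $B'\cup\{z\}$. We claim that this family is guarded.

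If $u$ and $s$ are adjacent in $\mathcal G$, then $A'$ guards it. Suppose they are not adjacent.

The set $Z$ does not separate $u$ from $v$ in $H$. If it did, it would contain a nonempty minimal separator $S_1$. The connected set $B\cup S$ contains $v$ and avoids $S_1$, so the component of $u$ in $H-S_1$ would lie in $A\setminus S_1$. This contradicts the choice of $S$.

So there is a path from $u$ to $v$ in $H-Z$. Let $s'$ be its first node in $S$. The earlier nodes lie in $A'$, and $s'\ne s$ because $Z$ separates $u$ from $s$ in $H_0$. The set $A'\cup\{s'\}\cup B$ is connected, avoids $B'\cup\{z\}$, and contains neighbors of both $z$ and $s$. This proves the claim.

Step 1 and Lemma 13 now give $\Phi\big((m/K-1)/K\big)\le dp$, so $m\le C_Kp^{\gamma_K}$. The edge $(u,v)$ adds at most one more path. ■

### A.5 Proof of Theorem 7

**Proof** We first check that $\mathcal H_k$ is strongly $K$-separable. In each copy used in the construction, only the terminals have neighbors outside the copy. Given two nodes, take a copy $H$ of smallest level that contains both.

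- Suppose they are the terminals of $H$. The middle nodes of $H$ block all detours inside $H$. If $H$ is attached to a middle node $w$ and a terminal $u'$ of its parent copy, every other detour from $w$ to $u'$ passes through the parent's other terminal. This gives a cut of size at most $K$.
- Suppose one of them is a nonterminal node of a child copy of $H$. The other lies outside that child, so the child's two terminals form a cut.
- Otherwise both are middle nodes of $H$, and the terminals of $H$ form a cut.

(a) Put $b=K-1$. By spin-flip symmetry, summing out the nonterminal nodes of $\mathcal H_k$ leaves a factor proportional to $e^{j_kx_ux_v}$. Such couplings add in parallel and combine by $\star$ in series. Hence

$$j_0=\beta,\qquad j_{k+1}=\beta+\frac b2\log\cosh2j_k.$$

The concave function $t-\frac b2\log\cosh2t$ is largest when $\tanh2t=1/b$, that is, at $t=J_*$. Its value there is $\beta_K$, by (8). Thus $j_{k+1}-j_k\ge\beta-\beta_K$, and $j_{k_0}\ge2$ for some $k_0=k_0(K,\beta)$.

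Also, $j_{k+1}\ge bj_k-\frac b2\log2$, which gives $j_{k+1}-1\ge b(j_k-1)$. Therefore $j_k\ge b^{k-k_0}$ for $k\ge k_0$. Since $j_k\ge\beta$ for every $k$, part (a) follows.

(b) By Lemma 14 and Menger's theorem, there is a partition $\mathcal W=A\cup B$, with $u\in A$ and $v\in B$, that is crossed by $\ell\le C_Kp^{\gamma_K}$ edges. Consider

$$\log P(x_A,x_B)-\log P(x_A,\mathbf 1)-\log P(\mathbf 1,x_B)+\log P(\mathbf 1,\mathbf 1).$$

Telescoping over the coordinates of $A$ and of $B$ writes this as a sum of log cross ratios, one for each $(y,z)\in A\times B$. The term for $(y,z)$ has absolute value at most $4J_{yz}$. So $P$ is within a factor $e^{\pm4\beta\ell}$ of a function of $x_A$ times a function of $x_B$. Fixing and summing variables preserve this property. Hence $J(u,v\mid S)\le4\beta\ell$ for every $S$. ■

### A.6 Proof of Theorem 9

The proof uses the argument that makes the mean parameterization of an exponential family injective (Wainwright and Jordan (2008)).

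**Proof** By the global Markov property, no edge of $\bar{\mathcal G}$ joins two components of $\mathcal G-S$.

Conversely, let $A$ be a component of $\bar{\mathcal G}$ and let $B=\mathcal W\setminus(A\cup S)$. Fix $x_S$. Let $\mu$ be the conditional law of $(X_A,X_B)$, and let $\nu=\mu_A\otimes\mu_B$. The function $\log(\mu/\nu)$ is the sum of a function of $x_A$, a function of $x_B$, and the potentials $\phi_{yz}$ with $y\in A$ and $z\in B$. Each summand has the same mean under $\mu$ and $\nu$, because every such pair $X_y,X_z$ is independent under $\mu$. Therefore

$$\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=(\mathbb E_\mu-\mathbb E_\nu)\log(\mu/\nu)=0.$$

So $\mu=\nu$, which forces $\mathsf J(e^{\phi_{yz}})=0$ for all $y\in A$ and $z\in B$. No edge of $\mathcal G$ joins $A$ to $B$. ■

### A.7 Proof of Theorem 10

**Proof** Let $N$ be the set of neighbors of $u$ in $V$, and put $\pi'=\pi_{|T|+K+2}$. For states $a,a'$ and $y\in N$, let

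$$g_y=\phi_{uy}(a,\cdot)-\phi_{uy}(a',\cdot),\qquad w_y=\operatorname{osc}g_y.$$

The maximum of $w_y$ over $a,a'$ is $4J_{uy}$. Choose $a,a'$ to maximize $\sum_yw_y^2$. Then

$$q^2\sum_{y\in N}w_y^2\ge\sum_{y\in N}(4J_{uy})^2\ge4\alpha\sum_{y\in N}w_y>0.\tag{14}$$

Fix $x_T$. Let $\mu$ and $\nu$ be the laws of $X_V$ given $x_T$ and $X_u=a$ or $X_u=a'$, respectively. Their ratio is proportional to $\exp\sum_yg_y$. Let $\xi$ be the largest total variation distance between their marginals at a node of $N$. Then

$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\sum_{y\in N}(\mathbb E_\mu-\mathbb E_\nu)g_y\le\xi\sum_{y\in N}w_y.\tag{15}$$

We bound the left side from below by making many of the neighbors conditionally independent. In the rest of the proof, boundaries are taken in the graph induced on $V$.

For $y\in N$, let $S_y$ be a $(u,y)$-cut of size at most $K$. Say that $y,z\in N$ conflict if $z\in S_y$ or $y\in S_z$. Every subgraph of the conflict graph has average degree at most $2K$, so this graph can be colored with $2K+1$ colors. Some color class $I$ satisfies

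$$\sum_{y\in I}w_y^2\ge\frac1{2K+1}\sum_{y\in N}w_y^2.\tag{16}$$

For $y\in I$, call $C\subseteq V$ a *$y$-region* if $C\cap N=\{y\}$ and $\partial C\cap I=\emptyset$. The component of $y$ in $V\setminus S_y$ is a $y$-region with at most $K$ boundary nodes. Choose a $y$-region $C_y$ that minimizes $|\partial C_y|$ and, subject to this, $|C_y|$.

These regions are pairwise disjoint and nonadjacent. This is the uncrossing argument for isolating cuts (see Li et al. (2021)). For distinct $y,z\in I$, put

$$A=C_y\setminus(C_z\cup\partial C_z),\qquad B=C_z\setminus(C_y\cup\partial C_y).$$

A node of $\partial A$ lies in $\partial C_y\cup\partial C_z$ and outside $C_z$. The symmetric statement holds for $\partial B$. A node of $\partial A\cap\partial B$ therefore lies outside both regions and is adjacent to both, so it belongs to $\partial C_y\cap\partial C_z$. It follows that $A$ is a $y$-region, $B$ is a $z$-region, and

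$$|\partial A|+|\partial B|\le|\partial C_y|+|\partial C_z|.$$

Minimality forces $A=C_y$, which proves the assertion.

Now condition on all variables of $V$ outside these regions. Under both $\mu$ and $\nu$, the variables $X_y$ with $y\in I$ become independent. Their conditional laws $\mu_y$ and $\nu_y$ depend only on $X_{\partial C_y}$, $x_T$ and the value of $X_u$. By (5), all their entries are at least $\pi'$.

Since $y$ is the only neighbor of $u$ in $C_y$, the ratio $\mu_y/\nu_y$ is proportional to $e^{g_y}$. Hence

$$w_y\le2\max_i|\log\mu_y(i)-\log\nu_y(i)|\le\frac{2\,\mathrm{TV}(\mu_y,\nu_y)}{\pi'}.$$

The chain rule and Pinsker's inequality give

$$\mathrm{KL}(\mu\|\nu)\ge\frac{\pi'^2}2\sum_{y\in I}w_y^2.$$

Together with (14), (15) and (16), this yields $\xi\ge2\pi'^2\alpha/((2K+1)q^2)$. The theorem follows from (3). ■

## Appendix B. Sample Analysis

### B.1 Concentration of Cell Frequencies

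**Lemma 15** *Suppose every cell of order at most $m$ has probability at least $\pi_0$. Let $0<\varepsilon\le1/2$ and*

$$n\ge\frac3{\pi_0\varepsilon^2}\log\frac{2(pq+1)^m}\delta.$$

*With probability at least $1-\delta$, both of the following hold.*

- *$|\widehat J(u,v\mid S)-J(u,v\mid S)|\le2\varepsilon$ for all $u,v,S$ with $|S|\le m-2$.*
- *$|\widehat{\mathbb E}g-\mathbb Eg|\le\varepsilon$ for every function $g$ of at most $m$ variables with $|g|\le1$.*

**Proof** There are at most $(pq+1)^m$ cells of order at most $m$. The multiplicative Chernoff bound and a union bound show that, with probability at least $1-\delta$, all of them satisfy $|\widehat P-P|\le\varepsilon P$. The second statement follows by summing over cells. The first follows from $|\log(1\pm\varepsilon)|\le2\varepsilon$. ■

### B.2 Proofs of Theorem 8 and Corollary 12

**Proof of Theorem 8** *Upper bounds.* Apply Lemma 15 with $m=2K+2$, $\varepsilon=\min\{\alpha,1\}/5$ and $\delta=1/3$. Let $S_0$ be a $(u,v)$-cut of size at most $K$. By Proposition 3, choosing $S=S_0$ in Algorithm 1 gives $\widehat J_{uv}\le J_{uv}+2\varepsilon$. Choosing $T=S_0$ for each $S$ gives $\widehat J_{uv}\ge J_{uv}-2\varepsilon$. The output is therefore correct.

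If $\beta\le\beta_K$, we may take $\pi_0=\pi_{2K+2}$, by (5). For general $\beta$, Theorem 7(b) and Proposition 4 allow

$$\pi_0=\eta^m\exp(-2C_K\beta m^2p^{\gamma_K}).$$

These choices give the two upper bounds.

*Lower bounds.* It suffices to use zero-field Ising models. To pass to $q$ states, replace each spin $+1$ by the state $1$, and each spin $-1$ by an independent uniform state in $\{2,\dots,q\}$. This preserves the edge strengths and the information in the samples. All single-node probabilities are then at least $1/(2q-2)\ge\eta$.

For (a), take the $\binom p2$ models that have a single edge, with coupling $\alpha$. Each has relative entropy $\alpha\tanh\alpha-\log\cosh\alpha\le\alpha^2$ from the uniform law. By Fano's inequality, success probability $2/3$ requires

$$n\alpha^2+\log2\ge\tfrac23\log\binom p2.$$

This gives the bound for $p\ge4$.

For (b), let $k$ be the largest integer with $(2K-2)^k+1\le p$, and pad $\mathcal H_k$ with isolated nodes. Let $P_1$ be the model with all couplings equal to $\beta$. Let $P_0$ be the same model without the edge between the terminals $u,v$. Both belong to the class.

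The two laws coincide conditionally on $X_u=X_v$. Under each of them, the event $X_u\ne X_v$ has probability at most $e^{-2(j_k-\beta)}$, with $j_k$ as in Appendix A.5. Thus

$$\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le n\,e^{-2(j_k-\beta)}.$$

Success probability $2/3$ under both laws requires the left side to be at least $1/3$. By Theorem 7(a) and the choice of $k$,

$$j_k\ge c(K-1)^k\ge c\Big(\frac{p-1}{2K-2}\Big)^{\gamma_K}.$$

This proves (b). ■

**Proof of Corollary 12** If a common $K$ exists, apply Theorem 8(a). Otherwise, Menger's theorem gives graphs in $\mathfrak C$ with arbitrarily many internally disjoint detours between two nodes. By closure, $\mathfrak C$ contains the complete bipartite graph with parts of sizes $2$ and $p-2$, both with and without the edge between its two hubs. The preceding two-point argument gives $n\ge\frac13\exp\big(2(p-2)(\beta\star\beta)\big)$. ■

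### B.3 The Regression Step

Fix $U$, a node $u\in U$ and a set $T$ with the two properties in Lemma 13. Let $N$ be the set of neighbors of $u$ in $U$, and fix a state $a\ne1$. We use the constants in (6) and the assumptions of Theorem 11.

We first identify the true regression function. Let $C$ consist of $u$ and all nodes that can be reached from $u$ through $\mathcal W\setminus(U\cup T)$ without leaving that set. By the choice of $T$, every edge leaving $C$ either ends in $T$ or joins $u$ to $N$. Summing over $C\setminus\{u\}$ shows that, for some positive function $h$,

$$P(X_u=i\mid X_T=\mathbf 1,\ X_{U\setminus\{u\}}=x)\ \propto\ h(i)\exp\sum_{y\in N}\phi_{uy}(i,x_y).$$

On $\mathcal A$, the conditional log odds of $Y$ is therefore an additive function $F_{\theta^*}$. We have $\theta^*_y=0$ for $y\notin N$. For $y\in N$, the function $\theta^*_y$ equals $\phi_{uy}(a,\cdot)-\phi_{uy}(1,\cdot)$ up to a constant. By the triangle inequality,

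$$\max_{a\ne1}\ \operatorname{osc}\theta^*_y\ge2J_{uy}\ge2\alpha\qquad(y\in N).\tag{17}$$

The number $4\beta_K$ is the second difference of $x\log x$ at $K-1$, so it is at most $1/(K-2)\le1$. Thus $\operatorname{osc}\theta^*_y\le1$. The intercept $\theta^*_0$ is the log ratio of two cell probabilities on $T\cup N\cup\{u\}$, so $|\theta_0^*|\le\log(1/\pi)$. Hence $\|\theta^*\|\le R$.

For a coefficient vector $\Delta$, put

$$s_1=\sum_{y\in N}\operatorname{osc}\Delta_y,\qquad s_2=\sum_{y\notin N}\operatorname{osc}\Delta_y,\qquad\rho^2=\mathbb E[\mathbb 1_{\mathcal A}F_\Delta^2].$$

**Lemma 16** *For every $\Delta$,*

$$s_1\le\frac{s_2}3+\frac{2d\rho}{\sqrt\pi},\qquad\|\Delta\|\le2(s_1+s_2)+\frac\rho{\sqrt\pi}.$$

**Proof** Let $Z$ be the union of $T\cup N\cup\{u\}$ with one cut of size at most $K$ for each pair of nodes in $N$. Then

$$|Z|\le dK+d+1+K\binom d2\le Kd^2.$$

Each component of $\mathcal G-Z$ is adjacent to at most one node of $N$, since otherwise a detour would avoid the corresponding cut. Let $V_y$ be the union of the components adjacent to $y\in N$. The sets $V_y$ are disjoint.

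Fix $y\in N$, and choose states $i,i'$ with $\Delta_y(i)-\Delta_y(i')=\operatorname{osc}\Delta_y$. Let $B_i=\{X_y=i,\ X_{Z\setminus\{y\}}=\mathbf 1\}$. This event lies in $\mathcal A$ and has probability at least $\pi$. So $|\mathbb E[F_\Delta\mid B_i]|\le\rho/\sqrt\pi$, and the same holds for $B_{i'}$.

For $z\notin V_y\cup\{y\}$, the law of $X_z$ is the same given $B_i$ and given $B_{i'}$. For $z\in V_y$, the two laws are within $1/3$ in total variation, by (3) and Theorem 6. Subtracting the two conditional means of $F_\Delta$ gives

$$\operatorname{osc}\Delta_y\le\frac13\sum_{z\in V_y\cap U}\operatorname{osc}\Delta_z+\frac{2\rho}{\sqrt\pi}.$$

Summing over $y\in N$ proves the first inequality.

For the second, note that $|F_\Delta-\Delta_0|\le s_1+s_2$ everywhere, and that $|\mathbb E[F_\Delta\mid\mathcal A]|\le\rho/\sqrt\pi$. Thus $|\Delta_0|\le s_1+s_2+\rho/\sqrt\pi$. ■

With this lemma, the usual analysis of the Lasso applies (Bühlmann and van de Geer (2011)).

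**Lemma 17** *Suppose the conclusions of Lemma 15 hold with $m=Kd^2$ and $\varepsilon\le\lambda/(20q^2)$. Then Step 2 of Algorithm 2 returns $\widehat N=N$.*

**Proof** Let $\Delta=\widehat\theta-\theta^*$. Regard $F_\Delta$ as a linear combination of the constant function and the indicators $\mathbb 1\{x_y=i\}$. Its coefficients have absolute sum at most $q\|\Delta\|$.

Each coordinate of $\nabla L(\theta^*)$ is the sample mean of a function that has mean zero, is bounded by one, and depends on at most $m$ variables. It is therefore at most $\varepsilon$ in absolute value. Applying the same bound to products of two indicators gives

$$\widehat{\mathbb E}[\mathbb 1_{\mathcal A}F_\Delta^2]\ge\rho^2-\varepsilon q^2\|\Delta\|^2.$$

On the feasible set we have $|F_\theta|\le R$. The second derivative of $\log(1+e^x)$ is at least $2\kappa$ on $[-R,R]$, where $\kappa=e^{-R}/8$. Since $\kappa\|\Delta\|\le2R\kappa\le1$, Taylor's theorem gives

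$$L(\widehat\theta)-L(\theta^*)\ge\kappa\rho^2-2q^2\varepsilon\|\Delta\|\ge\kappa\rho^2-\frac\lambda{10}\|\Delta\|.$$

Near-optimality in (7) gives

$$L(\widehat\theta)-L(\theta^*)\le\lambda(s_1-s_2)+\lambda^2.$$

Combining these with the second inequality of Lemma 16, we get

$$\kappa\rho^2\le\lambda\Big(\frac65s_1-\frac45s_2\Big)+\frac{\lambda\rho}{10\sqrt\pi}+\lambda^2.$$

Put $\Gamma=3d/\sqrt\pi$. The first inequality of Lemma 16 now gives

$$\kappa\rho^2+\frac25\lambda s_2\le\Gamma\lambda\rho+\lambda^2.$$

Hence $\rho\le2\Gamma\lambda/\kappa$ and $s_2\le\frac{15}2\Gamma^2\lambda/\kappa$. Using Lemma 16 once more,

$$s_1+s_2\le\frac{12\Gamma^2\lambda}\kappa=\frac{864\,d^2e^R\lambda}\pi<\alpha.$$

This holds for every $a\ne1$. Together with (17), it shows that $\widehat N=N$. ■

### B.4 Proof of Theorem 11

**Proof** Apply Lemma 15 with $m=Kd^2$, $\pi_0=\pi$ and

$$\varepsilon=\min\Big\{\frac\lambda{20q^2},\ \frac{\tau\alpha}5\Big\}.$$

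This requires $n\ge C\alpha^{-2}\log(p/\delta)$. The rest of the argument is deterministic, so reusing the samples causes no difficulty.

We show by induction that $\widehat{\mathcal E}$ is always the set of true edges with at least one end outside $U$. This holds at the start. When it holds, every detour from $u$ to $U\setminus\{u\}$ whose interior avoids $U$ consists of known edges. The set $T$ found in Step 1 meets all such detours.

*An accepted node is handled correctly.* Suppose that $u$ reaches Step 3 and has a neighbor $y_0\in U\setminus\widehat N$. Let $V$ be the component of $y_0$ in $\mathcal G-(T'\cup\{u\})$.

Every neighbor $y$ of $u$ in $V$ belongs to $U$. Otherwise, follow the edge $(u,y)$ and then a path in $V$ toward $y_0$, and stop at the first node of $U$. This is a detour whose interior avoids both $U$ and $T$, which is impossible.

Since $|T'|+K+2\le Kd^2$, Theorem 10 gives some $y\in U\setminus(\widehat N\cup\{u\})$ with $J(u,y\mid T')\ge\tau\alpha$. Step 3 then rejects $u$.

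So if $u$ is accepted, $\widehat N$ contains all its neighbors in $U$. It follows that $T'\setminus\{y\}$ is a $(u,y)$-cut for every $y\in U\setminus\{u\}$. Indeed, if the second node of a detour from $u$ to $y$ lies in $U$, that node belongs to $\widehat N\setminus\{y\}$. If it lies outside $U$, the detour meets $T$. By Proposition 3, Step 4 adds exactly the edges from $u$ to $U\setminus\{u\}$, and the induction continues.

*Some node is accepted.* Consider the node $u$ given by Lemma 13. It passes Step 1. By Lemma 17, Step 2 returns exactly its neighbors in $U$, of which there are at most $d$. For every $y\in U\setminus(\widehat N\cup\{u\})$, the set $T'$ is then a $(u,y)$-cut and $J_{uy}=0$. Hence $\widehat J(u,y\mid T')\le2\varepsilon<\tau\alpha/2$, and $u$ passes Step 3. After $p$ rounds, $\widehat{\mathcal E}=\mathcal E$.

*Running time.* The implied constants below depend on $K,q,\eta$. There are at most $p^2$ trials. Step 1 needs at most $dK+1$ augmenting paths in a graph with $O(p)$ edges. Steps 3 and 4 take $O(np)$ operations.

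For Step 2, minimize $L(\theta)+\lambda t$ over the polytope

$$\sum_y\operatorname{osc}\theta_y\le t\le R-|\theta_0|.$$

This polytope has $O(p)$ vertices, each with $O(1)$ nonzero coordinates. The objective has curvature constant at most $R^2$, because $|F_\theta-F_{\theta'}|\le2R$ on the polytope and the logistic loss has second derivative at most $1/4$. After $k$ iterations, the Frank–Wolfe method has error at most twice the curvature constant divided by $k+2$ (Jaggi (2013, Theorem 1)). It therefore reaches accuracy $\lambda^2$ in $O(\alpha^{-2})$ iterations, each costing $O(np)$. The total is $O(\alpha^{-2}np^3)$. ■
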